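# Off-Policy Evaluation from Returns and Importance Weights Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conformal off-policy evaluation, like ordinary importance sampling, uses three quantities from each logged episode: the initial state, the return and the importance weight. Both methods need a number of episodes exponential in the horizon $H$. We ask whether every method that sees only these summaries must pay this price, and show that it need not. For $\epsilon$-greedy policies in a mixing Markov decision process with $S$ states, the shortest valid prediction interval built from $n$ summaries has length of order $\sqrt H+\min\{H,H^S/\sqrt n\}$. Thus $\Theta(H^{2S-1})$ episodes are necessary and sufficient for the on-policy length $\sqrt H$. Polynomially many also suffice for any two policies with the same support. Without a bound on the number of states, the $\epsilon$-greedy problem is quasi-polynomial, and we find the exact constant in its exponent.

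## I. Introduction

Off-policy evaluation (OPE) assesses a *target* policy $\pi$ in a Markov decision process (MDP) using episodes logged under a *behavior* policy $\pi^b$. Foffano, Russo and Proutiere [1] build prediction intervals for the target's return by weighted conformal prediction. Their weight is $w(x,y)=\mathbb E^{\pi^b}[\rho\mid X=x,Y=y]$, where

$$X=x_1,\qquad Y=\sum_{t=1}^H r_t,\qquad \rho=\prod_{t=1}^H\frac{\pi(a_t|x_t)}{\pi^b(a_t|x_t)}.$$

Their algorithm, with either its empirical or its gradient estimator of $w$, sees an episode only through the *summary* $(X,Y,\rho)$. They observe that the horizon is an obstacle, and quantify this for $\epsilon$-greedy policies.

The known remedies all use data from inside the episode, such as transitions or individual rewards. This leaves a basic question. *Is the curse of horizon caused by reducing an episode to its summary, or by the way summaries are used?*

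We show that the exponential cost comes from their use. Instead of multiplying by $\rho$, we estimate a few joint cumulants of $Y$ and $\log\rho$, and extrapolate.

*Our contributions* are as follows.

1. For $\epsilon$-greedy policies and $S$ states, we determine the minimax interval length and value error up to constants (Proposition 4). The estimator is a linear program. The lower bound holds for every procedure based on summaries.
2. For arbitrary policies with the same support, we prove a polynomial bound with an explicit exponent (Proposition 2).
3. For $\epsilon$-greedy policies in possibly non-stationary MDPs of any size, the threshold for length $H^{1/2+o(1)}$ is $n=\exp((u_*+o(1))\log^2H)$. The constant $u_*$ is given by the conformal map of an ellipse (Proposition 5).

## II. Related work

### A. Off-Policy Evaluation (OPE)

Importance sampling needs a sample size exponential in the Kullback–Leibler divergence [2], which here is typically linear in $H$. Exponential lower bounds for the ordinary and self-normalized estimators appear in [3, 4], and weights conditioned on the return are studied in [5]. These results concern particular estimators, not the information in their input. Polynomial guarantees are known for marginalized methods [6, 7], which use the transitions, and for partial-history weighting [8], which uses each step's reward and action. We know of no earlier polynomial guarantee for general mixing MDPs from summaries.

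### B. Conformal Prediction (CP)

Weighted CP [9] was applied to contextual bandits in [10] and to MDPs in [1], the work closest to ours. The later method of [11] shortens the products of ratios, but it needs trajectory fragments and a learned return distribution, and its guarantee is asymptotic. Our intervals are valid in finite samples over the stated classes of MDPs. Unlike CP with exact weights, they are not distribution-free.

### C. Extrapolation

Several of our tools are borrowed. Cumulant expansions of exponential averages are used for free energies [12], and Padé approximation for discrete-event systems [13]. The cumulant estimator is Good's [14]. Matching cumulants to make long sums indistinguishable appears in Duval's work on compound Poisson processes [15]. Inequality (4) is in the spirit of the Bernstein inequalities for algebraic functions in [16]. Re-expansion through a conformal map is classical; see [17] for its optimality given exact Taylor coefficients.

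## III. Preliminaries

### A. Off-policy evaluation from summaries

Fix a state space $\mathcal X$ of size $S$, a finite action space $\mathcal A$, known stationary policies $\pi,\pi^b$, and an integer $t_0\ge1$. An MDP consists of a kernel $T$, reward laws $q(\cdot|x,a)$ on $[0,1]$ with means $\bar r(x,a)$, and an initial law $\mu$. Let $P^\pi,P^b$ be the state transition matrices of the two policies. Let $\tau(P)$ be the largest total variation distance between two rows of $P$.

**Assumption 1.** *The laws $\pi(\cdot|x)$ and $\pi^b(\cdot|x)$ have the same support for each $x$, and $\tau((P^b)^{t_0})\le1/2$.*

Let $\mathcal M$ be the class of MDPs satisfying this assumption. The learner sees $n$ i.i.d. summaries drawn under $\pi^b$. Fix $\alpha\in(0,1/2)$. An interval $\hat C(x)$ is *valid* if $\mathbb P[Y\in\hat C(X)]\ge1-\alpha$ in every MDP of the class, where $(X,Y)$ comes from a fresh episode of $\pi$. With $V^\pi=\mathbb E^\pi Y$, define

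$$\mathrm{Err}(n,H)=\inf_{\hat V}\sup_{\mathcal M}\mathbb E|\hat V-V^\pi|,\qquad \mathrm{Len}(n,H)=\inf_{\hat C\text{ valid}}\ \sup_{\mathcal M}\mathbb E|\hat C(X)|.$$

Positive constants $c,C$ may change from line to line and depend on $S,t_0,\alpha$ and the policies. They never depend on $n$, $H$ or the unknown MDP. We assume that $H$ exceeds such a constant.

In the *$\epsilon$-greedy case* of [1], $|\mathcal A|\ge2$ and both policies mix the same deterministic policy with the uniform one, using distinct weights $\epsilon,\epsilon^b\in(0,1]$. Let $\xi_t$ indicate that $a_t$ is not greedy, and put $N=\sum_t\xi_t$. The $\xi_t$ are i.i.d. Bernoulli with *rate* $z_\pi=\epsilon(1-1/|\mathcal A|)$ under $\pi$, and rate $b=\epsilon^b(1-1/|\mathcal A|)$ under $\pi^b$. Observing $\rho$ is equivalent to observing $N$. At a general rate $z$, the transition matrix $P_z=(1-z)P_0+zP_1$ and the mean reward vector $r_z$ are affine in $z$.

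### B. Standard tools

*Mixing.* Since $P^\pi\ge cP^b$ entrywise, both chains mix geometrically, uniformly over $\mathcal M$. Hence the Doob martingales of $Y$ and $L=\log\rho$ have bounded increments. By Azuma's inequality, both variables are sub-Gaussian with variance proxy $CH$ under either policy. Also $V^\pi=Hg^\pi+O(1)$, where $g^\pi$ is the stationary mean reward of $\pi$.

*Perturbation.* Every complex matrix $M$ within a small fixed distance of $P^b$ has a simple eigenvalue $s(M)$ near $1$, with holomorphic projector $\Pi(M)$. The rest of its spectrum lies in a fixed disc of radius less than one [18]. Therefore

$$\log(\mu M^H\mathbf 1)=H\Lambda(M)+\Gamma(M)+O(e^{-cH}),\tag{1}$$

where $\Lambda=\log s$ and $\Gamma=\log(\mu\Pi\mathbf 1)$ are bounded and holomorphic. These bounds are uniform over $\mathcal M$ by compactness. Cauchy's estimates allow us to differentiate (1).

**Lemma 1.** *Suppose two MDPs in the class start from the same fixed state and have values differing by $\Delta\ge0$. If the laws of their datasets are within total variation $(1-2\alpha)/2$, then $\mathrm{Err}\ge\Delta/4$ and $\mathrm{Len}\ge c(\Delta+\sqrt H)$. Conversely, an estimator with $\sup\mathbb E|\hat V-V^\pi|\le\delta$ gives the valid interval $\hat V\pm(\delta+C\sqrt H)/\alpha$.*

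*Proof.* The bound on $\mathrm{Err}$ is Le Cam's two-point bound, and the converse is Markov's inequality.

Let $Y_1,Y_2$ be independent target returns in the two MDPs. With data from the first MDP, a valid interval contains both with probability at least $(1-2\alpha)/2$. Chebyshev's inequality gives $\mathrm{Len}\ge c(\Delta-C\sqrt H)$. Now take both MDPs equal, with i.i.d. fair-coin rewards. The same argument and the central limit theorem give $\mathrm{Len}\ge c\sqrt H$. A convex combination of the two bounds proves the claim. ∎

## IV. Off-policy evaluation by extrapolation

The function

$$F(\lambda)=\mathbb E^{\pi^b}[Y\rho^\lambda]\,/\,\mathbb E^{\pi^b}[\rho^\lambda]$$

satisfies $F(1)=V^\pi$. We first estimate its derivatives at $0$. We then show that finitely many of them determine the target's value in a stable way.

### A. Estimating the cumulants

Define

$$M(\lambda)_{x,x'}=\sum_{a:\,\pi^b(a|x)>0}\pi^b(a|x)\Big(\frac{\pi(a|x)}{\pi^b(a|x)}\Big)^{\lambda}T(x'|x,a),$$

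and let $M_r(\lambda)$ be the same sum with an extra factor $\bar r(x,a)$. Then $F(\lambda)=\partial_\theta\log\big(\mu(M+\theta M_r)^H\mathbf 1\big)|_{\theta=0}$. By (1), on a fixed disc around $0$,

$$F(\lambda)=HG(\lambda)+O(1),\qquad G(\lambda)=\partial_\theta\Lambda\big(M(\lambda)+\theta M_r(\lambda)\big)\big|_{\theta=0}.\tag{2}$$

For $k\ge0$, put $m=k+1$ and $\omega=e^{2\pi\mathrm i/m}$. Split the data into $\lfloor n/m\rfloor$ groups of size $m$. Let $\hat\kappa_k$ be the average over the groups of

$$\frac1m\,\mathrm{Re}\Big[\Big(\sum_{j=1}^m\omega^jY_j\Big)\Big(\sum_{j=1}^m\omega^jL_j\Big)^k\Big].$$

**Lemma 2.** *For each fixed $k$ and all $n>k$,*

$$\mathbb E\big|\hat\kappa_k/H-G^{(k)}(0)\big|\le C_k\big(H^{(k-1)/2}/\sqrt n+1/H\big).\tag{3}$$

*Proof.* The cumulants of order $p$ of $\sum_j\omega^j(Y_j,L_j)$ are those of $(Y,L)$ multiplied by $\sum_j\omega^{jp}$. This factor is $0$ for $1\le p<m$ and is $m$ for $p=m$. So the moments of order $m$ equal the cumulants of order $m$. Hence $\mathbb E\hat\kappa_k$ is the joint cumulant of $Y$ and $k$ copies of $L$, which is $F^{(k)}(0)$.

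For $m\ge2$, centering $Y$ and $L$ leaves the statistic unchanged, so its variance is $O(H^m)$. This variance bound also holds for $m=1$. Finally, (2) gives $F^{(k)}(0)=HG^{(k)}(0)+O(1)$. ∎

### B. $\epsilon$-greedy policies

Let $g(z)$ be the stationary mean reward at rate $z$. Tilting by $\rho^\lambda$ gives the policy with rate $z(\lambda)$, where

$$\operatorname{logit}z(\lambda)=(1-\lambda)\operatorname{logit}b+\lambda\operatorname{logit}z_\pi.$$

Thus $G(\lambda)=g(z(\lambda))$. Since $z'(0)\ne0$, the Taylor polynomial of $g$ at $b$ of degree $2S-1$ is a known linear function of $(G^{(k)}(0))_{k<2S}$. Applying that function to $(\hat\kappa_k/H)_{k<2S}$ gives a polynomial $\hat g$.

Define the submultiplicative seminorm $\|f\|=\sum_{k<2S}|f^{(k)}(b)|/k!$ and the polytope

$$\mathcal Q=\Big\{Q(z)=\sum_{j=0}^{S-1}c_jz^j(1-z)^{S-1-j}:\ c_j\ge0,\ Q(b)=1\Big\}.$$

Choose $\hat Q\in\mathcal Q$ and a polynomial $\hat U$ of degree at most $S$ to minimize $\|\hat U-\hat Q\hat g\|$. This is a linear program. Set $\hat V=H\hat U(z_\pi)/\hat Q(z_\pi)$.

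**Proposition 1.** *In the $\epsilon$-greedy case, for $n\ge2S$ and every MDP in $\mathcal M$,*

$$\mathbb E|\hat V-V^\pi|\le C\big(H^S/\sqrt n+1\big).$$

*Proof.* The Markov chain tree theorem [19] applies to any chain with one closed class. It states that the stationary probability of $x$ is proportional to the sum, over spanning trees directed towards $x$, of the products of their $S-1$ transition probabilities. Applied to $P_z$, it gives $g=U/Q$ with $Q\in\mathcal Q$ and $\deg U\le S$.

On $\mathcal Q$ we have $\|Q\|\le C$ and $Q(z_\pi)\ge c$. By optimality,

$$\|\hat U-\hat Q\hat g\|\le\|U-Q\hat g\|\le C\|g-\hat g\|.$$

The polynomial

$$\hat UQ-U\hat Q=Q(\hat U-\hat Q\hat g)-\hat Q(U-Q\hat g)$$

has degree less than $2S$. Its modulus at $z_\pi$ is therefore at most its seminorm, which is at most $C\|g-\hat g\|$. Dividing by $Q(z_\pi)\hat Q(z_\pi)$ gives $|\hat V/H-g^\pi|\le C\|g-\hat g\|$. Apply (3) for $k\le2S-1$. ∎

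### C. Arbitrary policies

In general, tilting by $\rho^\lambda$ also changes the transitions, and the rational structure is lost. Let $u_1,\dots,u_\ell$ be the distinct values of $\pi(a|x)/\pi^b(a|x)$ on the common support, and put

$$K=\binom{2S^3+\ell-1}{\ell-1}-1.$$

Choose an MDP in $\mathcal M$ minimizing $\max_{k\le K}|G^{(k)}(0)-\hat\kappa_k/H|$. A minimizer exists because $(T,\bar r)$ ranges over a compact set. Let $\hat V$ be $Hg^\pi$ evaluated in that MDP.

**Proposition 2.** *Under Assumption 1, for $n>K$,*

$$\mathbb E|\hat V-V^\pi|\le C\big(H^{(K+1)/2}/\sqrt n+1\big).$$

*In particular, $O(H^K)$ summaries give a valid interval of length $O(\sqrt H)$.*

*Proof.* By Lemmas 1 and 2, it suffices to show that any two MDPs in $\mathcal M$ satisfy

$$|g_1^\pi-g_2^\pi|\le C\max_{k\le K}\big|G_1^{(k)}(0)-G_2^{(k)}(0)\big|.\tag{4}$$

Suppose not. Take a sequence of pairs, indexed by $j$, along which the left side is nonzero and the maximum is $o(|g_1^\pi-g_2^\pi|)$. We may assume that their parameters $(T,\bar r)$ converge.

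*We first construct a common domain.* Each limit MDP has one closed class under $\pi^b$. For real $\lambda$, the block of $M(\lambda)$ on this class is nonnegative and irreducible. Its Perron root extends holomorphically to a neighborhood of $[0,1]$ and is an eigenvalue of $M(\lambda)$. At $\lambda=0$ and $\lambda=1$ it equals $1$ and is simple for the whole matrix. It is therefore simple and nonzero outside a discrete set.

Choose a connected open set $\mathcal O\ni0,1$ whose compact closure lies in both neighborhoods and avoids both discrete sets. For large $j$, the matrices $M_1,M_2$ of the $j$-th pair have simple nonzero eigenvalues $s_1,s_2$ that are holomorphic on $\mathcal O$. These converge uniformly to the limit roots and equal $1$ at $\lambda=0,1$.

*We next derive an algebraic equation.* Let $\chi_i=\det(sI-M_i-\theta M_{r,i})$. Put $A_i=-\partial_\theta\chi_i$ and $B_i=s\,\partial_s\chi_i$, both at $\theta=0$. They are homogeneous polynomials of degree $S$ in $(s,u_1^\lambda,\dots,u_\ell^\lambda)$. By implicit differentiation, $A_i/B_i$ at $s=s_i(\lambda)$ equals $G_i$ near $0$ and equals $g_i^\pi$ at $1$.

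Let $\Psi_j(\lambda)$ be $A_1B_2-A_2B_1$ evaluated at $(s_1(\lambda),s_2(\lambda))$. Since $B_1B_2$ converges uniformly to a function without zeros, Leibniz's rule gives

$$\Psi_j(1)\neq0,\qquad \max_{k\le K}|\Psi_j^{(k)}(0)|=o(|\Psi_j(1)|).\tag{5}$$

Substitute the commuting matrices $M_1\otimes I$ and $I\otimes M_2$ for $s_1,s_2$ in $A_1B_2-A_2B_1$. The resulting $S^2\times S^2$ matrix has $\Psi_j$ as an eigenvalue. The $k$-th coefficient of its characteristic polynomial lies in the space $\mathcal E_k$ of homogeneous polynomials of degree $2S(S^2-k)$ in $u_1^\lambda,\dots,u_\ell^\lambda$. Each $\mathcal E_k$ is spanned by at most $K+1$ exponentials. By the Vandermonde determinant, its nonzero elements vanish at $0$ to order at most $K$.

Fix a closed disc $\mathcal D\subset\mathcal O$ centered at $0$, and let $f_j=\Psi_j/\max_{\mathcal D}|\Psi_j|$. Rescaling the characteristic equation gives $\sum_ka_{k,j}f_j^k=0$, where $(a_{k,j})_k$ is a unit vector of $\prod_k\mathcal E_k$. Along a subsequence, these vectors converge to some $(a_k)_k\ne0$.

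*Finally, we pass to the limit.* Given a point of $\mathcal O$, join a small circle around it to $\mathcal D$ by a path in $\mathcal O$. Choose the circle and the path to avoid the zeros of the highest nonzero $a_k$. For a large $R>1$ and all large $j$, the polynomial $\sum_ka_{k,j}(\lambda)y^k$ has no root of modulus $R$ for any $\lambda$ in this compact connected set. Since $|f_j|\le1$ on $\mathcal D$, we get $|f_j|<R$ on the whole set. The maximum principle extends this bound inside the circle.

So $(f_j)$ is locally bounded, and by Montel's theorem a subsequence converges to a holomorphic $f$. We have $\max_{\mathcal D}|f|=1$ and $\sum_ka_kf^k=0$. By (5), $f$ vanishes at $0$ to order greater than $K$. Let $a_{k_0}$ be the lowest nonzero coefficient. Dividing the equation by $f^{k_0}$ shows that $a_{k_0}$ is a holomorphic multiple of $f$. It therefore vanishes to order greater than $K$, a contradiction. ∎

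### D. Algorithm

> **Algorithm 1: Prediction intervals from summaries**
>
> 1. Compute $\hat\kappa_k$ for $k<2S$ in the $\epsilon$-greedy case, and for $k\le K$ otherwise.
> 2. Compute $\hat V$ as in Section IV-B or IV-C. Let $\delta$ be the corresponding error bound.
> 3. Return the interval $\hat V\pm(\delta+C\sqrt H)/\alpha$, intersected with $[0,H]$.

The interval is valid by Lemma 1. It is also valid conditionally on the initial state, which changes the expected return by only $O(1)$.

## V. Optimality of the exponent

Proposition 1 uses only cumulants that are linear in $Y$. A better method might exploit higher powers of $Y$, or the transient term $\Gamma$ in (1). To exclude this, we match all of them up to the relevant order, without adding states.

**Proposition 3.** *In the $\epsilon$-greedy case, for every $0<\eta\le c$, there are two MDPs in $\mathcal M$ with the same fixed initial state such that $|V_1^\pi-V_2^\pi|\ge c\eta H$ and the laws $f_1,f_2$ of one summary satisfy*

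$$\sum\big(\sqrt{f_1}-\sqrt{f_2}\big)^2\le C\big(\eta^2H^{2-2S}+e^{-cH}\big).$$

*Proof.* **Step 1: transitions.** Take states $0,\dots,S-1$, start at $0$, and let all non-greedy actions act identically. Choose $2S-2$ distinct numbers $\beta_{i,x}\in(0,1/(2S))$, for $i\in\{1,2\}$ and $x\ge1$.

In MDP $i$, every entry of $P_0$ is $1/S$. To obtain $P_1$, move mass $\beta_{i,x}$ from column $0$ to column $x$ in each row $x\ge1$. All entries remain positive, and $\tau(P_z)\le1/2$. The stationary law satisfies $d_z(x)=1/S+z\beta_{i,x}d_z(x)$, so

$$d_z(x)=\frac1{S(1-\beta_{i,x}z)},\qquad x\ge1.$$

Rewards take values in $\{0,\dots,J\}$ with $J=2S-1$; we divide them by $J$ at the end. A reward law is determined by its moments $m_1(x,\xi),\dots,m_J(x,\xi)$. All moment vectors close to that of the uniform law are feasible.

**Step 2: a surjective linear map.** For a real function $m(x,\xi)$, write the expectation of $\sum_tm(x_t,\xi_t)$ at rate $z$ in MDP $i$ as $Hg(z)+h(z)+o(1)$. Set $\mathcal L_im=(g,h)$.

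Let $Q_*(z)=\prod_{i,x}(1-\beta_{i,x}z)$. Partial fractions give

$$\mathcal V:=\operatorname{span}\{1,z,(1-\beta_{i,x}z)^{-1}\}=\{U/Q_*:\deg U<2S\},$$

$$\mathcal V':=\operatorname{span}\{(1-\beta_{i,x}z)^{-1}\}=\{U/Q_*:\deg U<2S-2\}.$$

The first component of $\mathcal L_im$ always lies in $\mathcal V$. For $y\ge1$, the choices $m=1$, $m=\xi$ and $m=\mathbf 1\{x=y\}$ give $g=1$, $g=z$ and $g=d_z(y)$. The choice $m=P_\xi(x,y)-\mathbf 1\{x=y\}$ telescopes and gives $(g,h)=(0,d_z(y))$.

So the range of $(m,m')\mapsto\mathcal L_1m-\mathcal L_2m'$ projects onto $\mathcal V$ and contains $\{0\}\times\mathcal V'$. Since $Q_*(b)\ne0$, we can simultaneously prescribe the first $2S$ Taylor coefficients at $b$ of its first component and the first $2S-2$ of its second.

**Step 3: matching.** Let $\Phi_\xi(\theta)$ be the diagonal matrix of reward moment generating functions for action type $\xi$. At rate $z$, we have $\mathbb Ee^{\theta Y}=\mu M^H\mathbf 1$ with

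$$M=(1-z)\Phi_0(\theta)P_0+z\Phi_1(\theta)P_1.$$

Let $\Lambda_i(\theta,z)$ and $\Gamma_i(\theta,z)$ be the terms of (1) for this matrix in MDP $i$. Both vanish at $\theta=0$.

By (1), $\mathcal L_im$ is the derivative of $(\Lambda,\Gamma)$ at $P_z$ in the direction $(1-z)\operatorname{diag}(m(\cdot,0))P_0+z\operatorname{diag}(m(\cdot,1))P_1$. The chain rule therefore gives

$$\partial_\theta^j(\Lambda_i,\Gamma_i)\big|_{\theta=0}=\mathcal L_im_j+\text{a polynomial in }m_1,\dots,m_{j-1},$$

with coefficients analytic in $z$. For $j=1,\dots,J$ we impose

$$\partial_\theta^j(\Lambda_1-\Lambda_2)(0,z)=\eta\,\mathbf 1\{j=1\}(z-b)^{2S-1}+O\big((z-b)^{2S}\big),$$

$$\partial_\theta^j(\Gamma_1-\Gamma_2)(0,z)=O\big((z-b)^{2S-2}\big).$$

For $\eta=0$, uniform rewards solve these equations. Indeed, then $M=\phi(\theta)P_z$, where $\phi$ is the uniform moment generating function. For general $\eta$, correct $m_1,\dots,m_J$ in turn, using a fixed right inverse of the map to Taylor coefficients in Step 2. The resulting moments are polynomials in $\eta$ that equal the uniform moments at $0$. They are thus feasible for small $\eta$.

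The mean rewards are affine in $\eta$. The stationary mean rewards differ by an element of $\mathcal V$, which must be $\eta(z-b)^{2S-1}Q_*(b)/Q_*(z)$. This is nonzero at $z_\pi$. Hence $|V_1^\pi-V_2^\pi|\ge\eta(cH-C)$, which proves the first claim.

At $(0,b)$, the differences $\Lambda_1-\Lambda_2$ and $\Gamma_1-\Gamma_2$ vanish to total order at least $2S$ and $2S-1$, respectively. They are jointly analytic in $(\eta,\theta,z)$ and vanish identically at $\eta=0$.

Put $W=(Y,N)$, $\zeta=(\theta,\lambda)$ and $\psi_i(\zeta)=\log\mathbb E_i^{\pi^b}e^{\zeta\cdot W}$. Tilting by $e^{\lambda N}$ changes the rate to $be^\lambda/(1-b+be^\lambda)$ and contributes the common factor $(1-b+be^\lambda)^H$. So, on a fixed complex ball around $0$,

$$|\psi_1(\zeta)-\psi_2(\zeta)|\le C\eta\big(H|\zeta|^{2S}+|\zeta|^{2S-1}\big)+Ce^{-cH}.\tag{6}$$

**Step 4: Fourier bounds.** On this ball, $\psi_1/H$ is within $O(\eta+1/H)$ of $\log\phi(\theta)+\log(1-b+be^\lambda)$, whose Hessian at $0$ is positive definite. The third derivatives of $\psi_1$ are $O(H)$. Thus, for a small fixed $r$ and real $u,v$ with $|u|,|v|\le r$, the eigenvalues of $\nabla^2\psi_1(u)$ are of order $H$, and

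$$\operatorname{Re}\psi_1(u+\mathrm iv)\le\psi_1(u)-cH|v|^2.\tag{7}$$

For $v\in[-\pi,\pi]^2$ with $|v|\ge r$, and for small $|u|$ and $\eta$,

$$\big|\mathbb E_ie^{(u+\mathrm iv)\cdot W}\big|\le e^{-cH}.\tag{8}$$

To see this, note that at $u=0$ and $\eta=0$ the transfer matrix is $\phi(\mathrm iv_1)\big((1-b)P_0+be^{\mathrm iv_2}P_1\big)$. For $v\ne0$, each entry has modulus strictly less than the corresponding entry of $P_b$. The largest absolute row sum is therefore below $1$. Compactness and continuity give (8).

**Step 5: comparing the laws.** Identify $f_i$ with the law of $W$. Let $w\in\mathbb Z^2$ and $y=(w-\mathbb E_1W)/\sqrt H$. Suppose $|y|\le\delta\sqrt H$ for a small fixed $\delta$. By strong convexity, $\nabla\psi_1(u)=w$ for some real $u$ with $\sqrt H|u|\le C|y|$. The number $I=e^{\psi_1(u)-u\cdot w}$ satisfies $e^{-C|y|^2}\le I\le e^{-c|y|^2}$. Fourier inversion gives

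$$f_i(w)=(2\pi)^{-2}\int_{[-\pi,\pi]^2}\mathbb E_i\big[e^{(u+\mathrm iv)\cdot(W-w)}\big]\,dv.$$

By (8), the region $|v|\ge r$ contributes $O(Ie^{-cH})$ if $\delta$ is small. On $|v|\le r$, the integrand for $i=1$ is

$$I\exp\big(-\tfrac12v^\top\nabla^2\psi_1(u)v+O(H|v|^3)\big).$$

Rescaling $v$ by $\sqrt H$ and using (7) for domination gives $f_1(w)\ge cI/H$, uniformly in $w$.

Put $\varepsilon=\eta H^{1-S}+e^{-cH}$ and $t=\sqrt H|\zeta|$. By (6) and $|e^a-1|\le|a|e^{|a|}$,

$$|e^{\psi_2-\psi_1}-1|\le C\varepsilon(1+t)^{2S}e^{C\eta t^2}.$$

Integrating this against (7) gives, for small $\eta$,

$$|f_2(w)-f_1(w)|\le C\varepsilon\,(I/H)(1+|y|)^{2S}e^{C\eta|y|^2}.$$

Consequently $(f_2-f_1)^2/f_1\le C\varepsilon^2H^{-1}e^{-c|y|^2}$, and the sum over these $w$ is at most $C\varepsilon^2$.

By (6), the two means of $W$ differ by $O(1)$. So both laws give mass $O(e^{-cH})$ to the remaining $w$. This proves the second claim. ∎

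**Proposition 4 (minimax rates).** *In the $\epsilon$-greedy case, for every $S\ge1$,*

$$\mathrm{Len}(n,H)\asymp\sqrt H+\min\Big\{H,\frac{H^S}{\sqrt n}\Big\}\quad\text{for all }n\ge1,$$

$$\mathrm{Err}(n,H)\asymp\min\Big\{H,\frac{H^S}{\sqrt n}\Big\}\quad\text{for }1\le n\le H^{2S}.$$

*Proof.* The upper bounds follow from Proposition 1, Lemma 1 and $Y\in[0,H]$.

For the lower bounds with $n\le H^{2S}$, take $\eta=c\min\{1,H^{S-1}/\sqrt n\}$ in Proposition 3. Squared Hellinger distance is subadditive over independent samples, so Lemma 1 applies when $c$ is small. For larger $n$, use Lemma 1 with $\Delta=0$. ∎

## VI. Unrestricted state spaces

The exponent above grows with $S$, so one might expect the exponential cost to return for large state spaces. We show that mixing alone prevents this.

Keep the $\epsilon$-greedy policies and fix $\gamma\in(0,1)$. Replace $\mathcal M$ by the class of finite MDPs of any size, with possibly time-dependent rewards and transitions, in which $\tau(P_{t,0}),\tau(P_{t,1})\le\gamma$ for all $t$. Constants may now depend on $\gamma$, but not on $S$. Returns still have variance $O(H)$, so Lemma 1 holds.

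Let $\varphi$ map the ellipse

$$\Omega=\{z\in\mathbb C:|z|+|1-z|<1/\gamma\}$$

conformally onto the unit disc, with $\varphi(b)=0$ and $\varphi'(b)>0$. Put $\nu=|\varphi(z_\pi)|\in(0,1)$.

**Proposition 5.** *Fix $u>0$ and let $n=\lceil\exp(u\log^2H)\rceil$. Over this class, as $H\to\infty$,*

$$\mathrm{Err}=H^{1-u\log(1/\nu)+o(1)},\qquad \mathrm{Len}=H^{\max\{1/2,\ 1-u\log(1/\nu)\}+o(1)}.$$

*The threshold for length $H^{1/2+o(1)}$ is therefore $u_*=1/(2\log(1/\nu))$.*

*Proof.* Put $\sigma^2=b(1-b)$. The likelihood ratio of rate $z$ to rate $b$ is

$$\rho_z=\prod_{t=1}^H\Big(1+\frac{(z-b)(\xi_t-b)}{\sigma^2}\Big)=\sum_{k=0}^H(z-b)^k\,\mathsf K_k(N).$$

The Krawtchouk polynomials $\mathsf K_k$ form an orthogonal basis of the functions of $N$, with $\mathbb E\mathsf K_k^2=\binom Hk\sigma^{-2k}$. Suppose a real function $f$ of the $\xi_t$ has mean $\sum_ka_k(z-b)^k$ at rate $z$. Then $\mathbb E[f\mathsf K_k]=a_k$, and Parseval's identity gives

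$$\mathbb E\big[\mathbb E[f|N]^2\big]=\sum_ka_k^2\sigma^{2k}\Big/\binom Hk.\tag{9}$$

*Upper bound.* The value at rate $z$ is the polynomial $V(z)=\sum_t\mu P_{1,z}\cdots P_{t-1,z}r_{t,z}$. Write $a=|z|+|1-z|$ and $\operatorname{osc}f=\max_{x,x'}|f(x)-f(x')|$. The rows of $P_{t,z}$ sum to $1$ and have $\ell^1$ norm at most $a$. Together with the bound on $\tau$, this gives

$$\operatorname{osc}(P_{t,z}f)\le a\gamma\operatorname{osc}f,\qquad \|P_{t,z}f\|_\infty\le\|f\|_\infty+a\operatorname{osc}f.$$

Hence $|V(z)|\le H\big(a+a^2/(1-a\gamma)\big)$ on $\Omega$.

Let $K=\lfloor u'\log H\rfloor$ with $0<u'<u$. Let $\tilde\rho$ be the Taylor polynomial of degree $K$ at $0$ of $\omega\mapsto\rho_{\varphi^{-1}(\omega)}$, evaluated at $\varphi(z_\pi)$. Use the estimator $\hat V=n^{-1}\sum_iY_i\tilde\rho_i$.

Its mean is the corresponding Taylor polynomial of $V\circ\varphi^{-1}$. So its bias is $O(H\nu_+^K)$ for every fixed $\nu_+\in(\nu,1)$. Since $\Omega$ has diameter $1/\gamma$, Cauchy's estimates give $\tilde\rho=\sum_{k\le K}c_k\mathsf K_k$ with $|c_k|\le\gamma^{-k}/(1-\nu)$. The variance is thus at most $H^2(CH)^K/n$, which decays faster than any power of $H$. Let $u'\uparrow u$ and $\nu_+\downarrow\nu$.

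*Lower bound: a polynomial.* Fix $\nu_-\in(0,\nu)$ and $u'>u$, and now let $K=\lceil u'\log H\rceil$. There is a real polynomial $p$ with $p(b)=0$, $|p|\le1$ on $\Omega$, and $|p(z_\pi)|\ge\nu_-$. To obtain it, approximate $\varphi(b+t(z-b))$ on $\bar\Omega$ by Runge's theorem, with $t<1$ close to $1$. Then take real parts of the coefficients and subtract the value at $b$.

Let $\cosh s_0=1/\gamma$ with $s_0>0$. Expand $p^K=\sum_{m\le K\deg p}c_m\mathsf T_m(2z-1)$ in Chebyshev polynomials. Because $|p^K|\le1$ on $\Omega$, Bernstein's bound [20, Theorem 8.1] gives $|c_m|\le2e^{-ms_0}$. Put $D_m=\lceil m/\tanh s_0\rceil$ and $D=\max_mD_m$, so that $K\le D\le CK$. Define $h_m$ by

$$\gamma^{-D_m}c_m\mathsf T_m(2z-1)=\sum_jh_m(j)\binom{D_m}{j}z^j(1-z)^{D_m-j}.$$

When $a=\cosh s$ with $s\ge0$, we have $|\mathsf T_m(2z-1)|\le e^{ms}$. The function $e^{ms}(\cosh s)^{-m/\tanh s_0}$ is largest at $s_0$. So the left side has modulus at most $(2/\gamma)a^{D_m}$ on all of $\mathbb C$.

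Substitute $z=v/(1+v)$, multiply by $(1+v)^{D_m}$, and apply Cauchy's estimate on $|v|=t/(1-t)$. This gives

$$|h_m(j)|\binom{D_m}{j}t^j(1-t)^{D_m-j}\le2/\gamma,\qquad 0<t<1.$$

Integrating over $t$ yields $|h_m|\le2(D+1)/\gamma$. Therefore $\sum_m\|h_m\|_\infty\le Z:=2(D+1)^2/\gamma$.

*Lower bound: two MDPs.* The states are binary words of length at most $D$. Use $B=\lfloor H/(3(D+1))\rfloor$ consecutive blocks of $D+1$ steps, each starting from the empty word. In each of the first $D$ steps of a block, append $\xi_t$ with probability $\gamma$, and otherwise erase the word. All other transitions lead to the empty word. Thus $\tau\le\gamma$.

Only the last step of a block pays a reward. In the null MDP it is a fair coin. In the alternative, at word $x$, it is Bernoulli with mean

$$\frac12+\frac1{2Z}\sum_{m:\,D_m\le|x|}h_m(\text{number of ones among the last }D_m\text{ letters of }x).$$

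We have $\mathbb P(|x|\ge D_m)=\gamma^{D_m}$, independently of the $\xi_t$. Given the $\xi_t$, the block rewards are therefore independent with means $(1+\Theta_j)/2$. Here $|\Theta_j|\le1$, the variable $\Theta_j$ depends on $D$ bits of block $j$, and its mean at rate $z$ is $p(z)^K/Z$. The two target values differ by at least

$$B\nu_-^K/(2Z)=H^{1-u'\log(1/\nu_-)+o(1)}.$$

*Lower bound: indistinguishability.* Let $\varsigma_j=\pm1$ encode the block rewards. Under the null they are uniform and independent of the $\xi_t$. The likelihood ratio of $(Y,N)$ is

$$\mathbb E\Big[\prod_j(1+\varsigma_j\Theta_j)\,\Big|\,Y,N\Big]=\sum_{k=0}^Be_k(\varsigma)\,\mathbb E[\Theta_1\cdots\Theta_k|N].$$

The elementary symmetric polynomials $e_k(\varsigma)$ are orthogonal, with second moments $\binom Bk$.

The product $\Theta_1\cdots\Theta_k$ depends on $kD$ bits, and its mean $\sum_la_l(z-b)^l$ vanishes to order at least $kK$. Applying (9) to these $kD$ bits gives $\sum_la_l^2\sigma^{2l}/\binom{kD}{l}\le1$. Applying it to all $H$ bits, and using $\binom{kD}l/\binom Hl\le(kD/H)^l$, gives

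$$\mathbb E\big[\mathbb E[\Theta_1\cdots\Theta_k|N]^2\big]\le(kD/H)^{kK}.$$

Since $BD\le H/3$, we have $\binom Bk\le(H/(kD))^k$, and $(kD/H)^k$ decreases for $1\le k\le B$. The chi-square divergence of one summary is thus at most

$$\sum_{k=1}^B(kD/H)^{k(K-1)}\le B(D/H)^{K-1}\le(D/H)^{K-2}=o(1/n).$$

The total variation distance between the datasets tends to zero. Apply Lemma 1, then let $u'\downarrow u$ and $\nu_-\uparrow\nu$. ∎

## VII. Example and discussion

### A. Baseline: weighted CP with exact weights

Take one state, rewards $r_t=\xi_t$, and $z_\pi=b+3\delta$ with $\delta>0$. Then $Y=N$ and $w(y)\propto e^{\kappa y}$ for some $\kappa>0$. Let $n\le e^{cH}$ with $c$ small.

By Hoeffding's inequality, with probability tending to one, all calibration returns are at most $(b+\delta)H$. For each integer $y\in[(b+2\delta)H,H]$, weighted CP then puts mass at least $1/(1+ne^{-\kappa\delta H})\to1$ on the score $+\infty$. The single-quantile and double-quantile sets of [1] contain all these $y$, so their diameter is of order $H$. The shifted-values set, as written there, has lower quantile $+\infty$ at these $y$. It excludes them, and its coverage tends to zero.

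On the same example, Algorithm 1 gives a valid interval of length $O(\sqrt H)$ from $H$ summaries. Hence even perfect knowledge of $w$ leaves an exponential gap between re-weighting and extrapolation.

### B. Limitations

The common support in Assumption 1 matters. For a purely greedy target, $\rho=0$ except with exponentially small probability. One-state MDPs with the same reward law under $\pi^b$ then cannot be distinguished from subexponentially many summaries.

Our results concern long horizons, and we report no experiments. They give no practical gain for the inventory problem of [1], where $S=11$ and $H\le40$. The constant in Proposition 2 comes from compactness, and we do not claim that its exponent is optimal. The lower bound in Proposition 5 uses time-dependent MDPs.

## VIII. Conclusion

Returns and importance weights contain enough information to avoid the exponential curse of horizon in mixing MDPs. For $\epsilon$-greedy policies, intervals of on-policy length cost $\Theta(H^{2S-1})$ summaries with $S$ states, and quasi-polynomially many with no bound on $S$. Two questions remain: the optimal exponent for arbitrary policies, and whether a polynomial bound for the value holds in finite MDPs without mixing.
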